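\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Irregular Product Grids and the Sharp Constant for Deep ReLU Approximation at the Embedding Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel used irregularly spaced data to show that ReLU networks with $P$ parameters cannot approximate the unit ball of $W^d(L_1)$ uniformly with error $o(1/P)$. We determine how far this bound can be raised on the much larger class of continuous functions of Hardy--Krause variation at most one, which contains all continuous distribution functions on $[0,1]^d$. The minimax error is $(d^2/2+o(1))/P$. Up to a factor $\log^2P$, the order $d^2/P$ is already correct when $P\geq d^{2+\eta}$, for any fixed $\eta>0$. In high dimensions, networks of bounded depth need nearly quadratically more parameters. The lower bound comes from an extension of the interpolation bounds of Sontag and Siegel to arbitrary labelings of irregular product grids.
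\end{abstract}

\section{Introduction}
Very deep ReLU networks approximate smooth functions at twice the classical order \cite{yarotsky,lu,siegel-rates}. The mechanism is bit extraction \cite{bmm}, which stores about $P^2$ binary labels in $P$ parameters, provided the labels sit at well spaced points. Siegel \cite{siegel} proved that this breaks down for irregularly spaced points, and deduced a lower bound for uniform approximation at the endpoint of the Sobolev embedding. We ask how far that lower bound can be raised, and we give an asymptotically exact answer for functions of bounded Hardy--Krause variation.

We first fix notation. An architecture is a directed acyclic graph with $d$ input nodes and one output node. Every edge carries a weight and every non-input node a bias, and these are the parameters. A hidden node applies the activation $\sigma$ to the resulting affine function of its predecessors, while the output node is affine. Unless stated otherwise, $\sigma(t)=\max(0,t)$. Let $\Upsilon_P$ be the set of functions computed with at most $P$ parameters. For a class $\mathcal K$ of functions on $\Omega=[0,1]^d$, put
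\begin{equation}
E_P(\mathcal K)=\sup_{f\in\mathcal K}\ \inf_{\phi\in\Upsilon_P}\|f-\phi\|_{L_\infty(\Omega)}.
\end{equation}
We write $E_P^{\rm fc}(\mathcal K)\geq E_P(\mathcal K)$ for the same quantity when, as in \cite{siegel}, only fully connected layered networks are allowed and every matrix entry is counted. Our lower bounds allow the architecture to depend on $f$. Each of our constructions uses one architecture for all $f$.

Binary labels at $N$ polynomially separated points can be interpolated with $\sqrt N$ parameters, up to logarithmic factors \cite{vardi}. For arbitrary points, Sontag \cite{sontag} showed that $(N-1)/2$ parameters are needed, and Siegel \cite{siegel} showed that ReLU networks need $N/6$ already at separation $e^{-cN}$. Yang and Yang \cite{yang-yang} extended the latter bound to intermediate separations. The obstruction in these results is a pair of close points with different labels, and it already occurs on a line. A sharp constant in approximation requires more, because small increments accumulate over many neighboring points and over all $d$ coordinate directions. Our first result accounts for both effects.

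Let $B_z=\prod_{i=1}^d(\alpha_{z,i},\beta_{z,i})$, $z\in Z$, be finitely many bounded open boxes, and let $K\geq1$. A \emph{placement} is a choice of numbers
\[
\alpha_{z,i}<t_{z,i,0}<t_{z,i,1}<\dots<t_{z,i,K}<\beta_{z,i}.
\]
It produces in each box a grid of datapoints $x_{z,k}=(t_{z,1,k_1},\dots,t_{z,d,k_d})$, indexed by $k\in\{0,\dots,K\}^d$. We call each triple $(z,i,j)$ with $0\leq j\leq K$ a \emph{slice}. A \emph{block} of the grid $z$ is a product $J_1\times\dots\times J_d$ of nonempty integer intervals in $\{0,\dots,K\}$. It \emph{meets} the slice $(z,i,j)$ if $j\in J_i$.

\begin{theorem}\label{grid-theorem}
Let $\sigma$ be piecewise polynomial with finitely many pieces, let $\epsilon\geq0$, and fix labelings $\lambda_z:\{0,\dots,K\}^d\to\R$. Suppose that for every placement some network $\phi$ with at most $P$ parameters satisfies
\[
|\phi(x_{z,k})-\lambda_z(k)|\leq\epsilon\quad\text{for all $z$ and $k$.}
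\]
Then one can mark at most $P$ slices in total so that $\max_J\lambda_z-\min_J\lambda_z\leq2\epsilon$ for every $z$ and every block $J$ of the grid $z$ which meets no marked slice.
\end{theorem}

For $N$ points on a line with alternating labels, one of any two neighbors must be marked, and we recover Sontag's bound $P\geq\lfloor N/2\rfloor$. The proof uses only that $\phi$ is semialgebraic in the input and the parameters. It therefore also covers a fixed network of any size in which only $P$ parameters are free.

We now turn to approximation. Let $\W_d$ be the unit ball of $W^d(L_1(\Omega))$, normed by $\|f\|_{L_1}+\sum_{|\alpha|=d}\|D^\alpha f\|_{L_1}$. Theorem 2 of \cite{siegel} says that a fully connected architecture with $P$ parameters has worst-case uniform error at least $c_d/P$ on $\W_d$. The embedding of $W^d(L_1)$ into $L_\infty$ uses only derivatives of order at most one in each variable. This leads to the class
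\begin{equation}\label{class}
\V_d=\{f\in C(\Omega):\ f(x)=\nu([0,x])\text{ for a signed Borel measure $\nu$ with }|\nu|(\Omega)\leq1\},
\end{equation}
where $[0,x]=\prod_i[0,x_i]$. These are the continuous functions for which $|f(0)|$ and the Hardy--Krause variation anchored at $0$ sum to at most one \cite{ad-variation}.

For smooth $f$, the fundamental theorem of calculus gives such a representation with $|\nu|(\Omega)=\sum_{S\subset\{1,\dots,d\}}\|\partial_Sf\|_{L_1(\Omega_S)}$. Here $\partial_S=\prod_{i\in S}\partial_i$, and $\Omega_S$ is the face on which the variables outside $S$ vanish. The trace inequality and density then give
\begin{equation}\label{inclusion}
\W_d\subset C_d\V_d.
\end{equation}
We also write $\D_d\subset\V_d$ for the distribution functions of smooth probability densities on $\Omega$.

Neural network rates for classes of mixed smoothness are studied, up to logarithmic factors, in \cite{suzuki,yang-fan}. For the non-compact class $\V_d$, the upper bounds known to us come from discrepancy theory. Every probability measure $\mu$ on $\Omega$ admits, for $n\geq2$, points $y^1,\dots,y^n\in\Omega$ with
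\begin{equation}\label{discrepancy}
\sup_{x\in\Omega}\Big|\mu([0,x])-\frac1n\sum_{j=1}^n\one[y^j\leq x]\Big|\leq C_d\frac{(\log n)^{d-1/2}}{n},
\end{equation}
where vectors are compared coordinatewise \cite[Theorem 1]{abn}. The right side may also be replaced by $C\sqrt{d/n}$ \cite[Corollary 1]{ad-discrepancy}. A slightly smoothed indicator costs $O(d)$ parameters, so these results give
\[
E_P(\V_d)\leq C_d\frac{(\log P)^{d-1/2}}{P}\qquad\text{and}\qquad E_P(\V_d)\leq \frac{Cd}{\sqrt P}.
\]
For $d\geq3$, the exponent of the logarithm in \eqref{discrepancy} cannot be lowered below $d-1$, even with arbitrary real weights \cite{ullrich}. Our main result is that deep networks lose no logarithm, and that their error is asymptotically equal to the lower bound which Theorem \ref{grid-theorem} provides.

\begin{theorem}\label{constant-theorem}
For every $d\geq1$, and for both $\mathcal K=\D_d$ and $\mathcal K=\V_d$,
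\[
\lim_{P\to\infty}P\,E_P(\mathcal K)=\lim_{P\to\infty}P\,E^{\rm fc}_P(\mathcal K)=\frac{d^2}{2}.
\]
\end{theorem}

In particular, the order of Siegel's bound cannot be improved, and on an interval we obtain its optimal constant.

\begin{corollary}
We have $E_P^{\rm fc}(\W_d)=O_d(1/P)$ as $P\to\infty$. For $d=1$, both $PE_P(\W_1)$ and $PE^{\rm fc}_P(\W_1)$ tend to $1/2$.
\end{corollary}
\begin{proof}
The first statement follows from \eqref{inclusion}. If $f\in\W_1$, then $f-f(0)\in\V_1$, which gives the upper bound in the second. Conversely, rescale a function in $\D_1$ to the interval $[1-\eta,1]$ and extend it by zero to the left. The result lies in $(1+\eta)\W_1$. Affine changes of the input and output cost no parameters, so $E_P(\D_1)\leq(1+\eta)E_P(\W_1)$ for every $\eta\in(0,1)$.
\end{proof}

The order $d^2/P$ is valid long before $P$ is exponential in $d$.

\begin{theorem}\label{dimension-theorem}
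There is an absolute constant $C$, and for every $\eta>0$ a constant $c_\eta>0$, such that for all $d\geq1$ and $P\geq\max(2,d^{2+\eta})$,
\[
c_\eta\frac{d^2}{P}\leq E_P(\D_d)\leq E_P(\V_d)\leq C\frac{d^2\log^2P}{P}.
\]
\end{theorem}

Since $E_P(\V_d)\leq1$, the lower bound cannot extend to $P=o(d^2)$. The lower bounds in Theorems \ref{constant-theorem} and \ref{dimension-theorem} hold for every piecewise polynomial activation.

Up to logarithms, the upper bound in Theorem \ref{dimension-theorem} is the square of the Monte Carlo bound $d/\sqrt P$. The next result shows that this gain requires large depth. So a form of super-approximation survives at the endpoint when constants must be polynomial in the dimension.

\begin{theorem}\label{depth-theorem}
For every $0<\gamma<2$ there are $c,C>0$ with the following property. Let $0<\epsilon<c$ and $d\geq C\log(1/\epsilon)$. If a ReLU architecture with $P$ parameters and $L$ layers approximates every $f\in\V_d$ uniformly within $\epsilon$, then $PL\log P\geq c\epsilon^{-\gamma}$.
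\end{theorem}

We do not know whether the factor $\log^2P$ in Theorem \ref{dimension-theorem} can be removed, or what the optimal constant is for the smaller class $\W_d$ when $d\geq2$. As in \cite{siegel}, the size and precision of the weights are unrestricted. Unlike the main theorem of \cite{siegel}, Theorem \ref{grid-theorem} does not quantify the separation of the datapoints.

Section \ref{grid-section} contains the proof of Theorem \ref{grid-theorem}. Section \ref{lower-section} proves the lower bounds in Theorems \ref{constant-theorem} and \ref{dimension-theorem}, as well as Theorem \ref{depth-theorem}. The matching networks are built in Section \ref{upper-section}.

\section{Proof of the Interpolation Bound}\label{grid-section}
We place every slice at its own scale, in the manner of the stretched grids of \cite{bmn}, and show that $P$ parameters can account for at most $P$ scales. The conclusion is close in spirit to the additivity of dp-rank in model theory \cite{kou}, but the proof is direct.

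Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $\R^*$ be the set of real sequences, where two sequences are identified if they agree on a set in $\mathcal U$. With termwise operations, $\R^*$ is an ordered field containing $\R$. An element is positive exactly when its terms are positive on a set in $\mathcal U$.

Write $u\ll w$ if $m|u|<|w|$ for every positive integer $m$, and call $w$ \emph{infinite} if $1\ll w$. For $c\neq0$, let $v(c)=\log|c|\in\R^*$, computed termwise, so that $v(cc')=v(c)+v(c')$. Two facts follow at once from the definitions.
\begin{enumerate}
\item[(a)] If $u_1,\dots,u_m\ll w$, then $w+u_1+\dots+u_m$ lies between $w/2$ and $3w/2$.
\item[(b)] If $c_1,\dots,c_m$ are nonzero and $v(c_i/c_j)$ is infinite for all $i\neq j$, then $c_1+\dots+c_m$ is nonzero and has the sign of the term for which $v(c_i)$ is largest.
\end{enumerate}
The following lemma is a case of the classical bound on the rank of a valuation by the transcendence degree (see \cite{abhyankar}).

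\begin{lemma}\label{rank-lemma}
Let $\theta\in(\R^*)^P$, and let $\F=\R(\theta)$ be the subfield it generates over $\R$. If nonzero elements $c_1,\dots,c_m\in\F$ satisfy $1\ll v(c_1)\ll\dots\ll v(c_m)$, then $m\leq P$.
\end{lemma}
\begin{proof}
Evaluate a nonzero real polynomial at $(c_1,\dots,c_m)$. The value of $v$ at the quotient of two distinct terms is $\rho+\sum_i\gamma_iv(c_i)$, with $\rho\in\R$ and $\gamma\in\Z^m\setminus\{0\}$. This is infinite by (a), so the polynomial does not vanish by (b). Hence the $c_i$ are algebraically independent over $\R$. The transcendence degree of $\F$ over $\R$ is at most $P$, and so $m\leq P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{grid-theorem}]
Order $Z$ arbitrarily and number the slices lexicographically, writing $s(z,i,j)\in\{1,2,\dots\}$. For every large integer $n$, the numbers
\[
t^{(n)}_{z,i,j}=\beta_{z,i}-\exp(-n^{s(z,i,j)})
\]
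form a placement. Choose a network for each of these placements. There are only finitely many architectures with at most $P$ parameters, so one of them, say $\phi(x;\theta)$, is used for a set of $n$ in $\mathcal U$. Its parameter vectors $\theta^{(n)}$ define a vector $\theta$ over $\R^*$, and we put $\F=\R(\theta)$.

Let $\omega$ and $\xi_s$ be the elements of $\R^*$ given by the sequences $n$ and $\exp(-n^s)$. Then $\xi_s>0$, $v(\xi_s)=-\omega^s$, and $1\ll\omega\ll\omega^2\ll\cdots$.

Mark slice number $s$ if there is a nonzero $c\in\F$ for which $\omega^{s-1}\ll v(c)$ holds and $\omega^s\ll v(c)$ fails. Choosing one such $c$ for each marked slice gives a chain as in Lemma \ref{rank-lemma}. Thus at most $P$ slices are marked. Moreover, if the consecutive slices $s,s+1,\dots,s'$ are all unmarked, then every nonzero $c\in\F$ satisfies
\begin{equation}\label{gap}
v(c)\ll\omega^s\qquad\text{or}\qquad\omega^{s'}\ll v(c).
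\end{equation}
Indeed, if $\omega^{s-1}\ll v(c)$ fails, the first alternative holds. Otherwise the absence of marks gives, in turn, $\omega^s\ll v(c),\dots,\omega^{s'}\ll v(c)$.

Let $J=J_1\times\dots\times J_d$ be a block of the grid $z$ which meets no marked slice. For $k\in J$ put $\xi(k)=(\xi_{s(z,i,k_i)})_{i=1}^d$. We claim that for nonzero $c\in\F$ and $\gamma\in\Z^d\setminus\{0\}$, the element
\begin{equation}\label{monomial}
v\big(c\,\xi(k)^\gamma\big)=v(c)-\sum_{i=1}^d\gamma_i\,\omega^{s(z,i,k_i)}
\end{equation}
is infinite and has the same sign for all $k\in J$. To see this, let $i$ be the largest index with $\gamma_i\neq0$, and apply \eqref{gap} to the slices $(z,i,j)$ with $j\in J_i$. Which alternative holds does not depend on $k$. Under the first, all other terms in \eqref{monomial} are $\ll\gamma_i\omega^{s(z,i,k_i)}$, so the sign is that of $-\gamma_i$. Under the second, all other terms are $\ll v(c)$, so the sign is that of $v(c)$. In both cases the sum is infinite by (a), which proves the claim.

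Now let $q$ be a real polynomial in the input and the parameters, and expand
\[
q(\beta_z-\xi,\theta)=\sum_\gamma c_\gamma\xi^\gamma,\qquad c_\gamma\in\F,\qquad \beta_z=(\beta_{z,1},\dots,\beta_{z,d}).
\]
If some coefficient is nonzero, apply the claim to the quotients of the nonzero terms. It shows that the same term is dominant at $\xi=\xi(k)$ for all $k\in J$. By (b), the sum has the sign of that term's coefficient. So in all cases the sign of $q(\beta_z-\xi(k),\theta)$, as an element of $\{-1,0,1\}$, is constant on $J$.

Suppose finally that $\lambda_z(k)-\lambda_z(k')>2\epsilon$ for some $k,k'\in J$, and let $\tau$ be the average of these two labels. For a set of $n$ in $\mathcal U$ we have
\begin{equation}\label{separated}
\phi(x^{(n)}_{z,k};\theta^{(n)})>\tau>\phi(x^{(n)}_{z,k'};\theta^{(n)}).
\end{equation}
Whether $\phi(x;\theta)>\tau$ is determined by the signs of finitely many real polynomials in $(x,\theta)$, as one sees by listing the possible pieces of $\sigma$ at every node. By the previous paragraph, for a set of $n$ in $\mathcal U$ all these signs agree at the two arguments in \eqref{separated}. Two sets in $\mathcal U$ intersect, so we have a contradiction.
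\end{proof}

\section{Proof of Approximation Lower Bounds}\label{lower-section}
To obtain the factor $d^2$, we divide the mass into many small clusters. They are arranged so that the increments of $d$ different clusters add up in each test box, while almost every cluster serves $d$ different test boxes. The arrangement uses lattice points on a sphere, as in Behrend's construction \cite{behrend}.

\begin{lemma}\label{lower-lemma}
Let $r\geq3$ and $m\geq1$ be integers, and let $q=\lceil(rd)^{1/(r-2)}\rceil$. For every $P\geq1$ and every piecewise polynomial activation,
\begin{equation}\label{lower-bound}
E_P(\D_d)\geq\Big(\frac{m}{m+1}\Big)^r\frac{d^2}{2\,(P+d(mq)^r)}.
\end{equation}
\end{lemma}
\begin{proof}
The squared Euclidean norm takes at most $rq^2$ values on $\{1,\dots,q\}^r$, and $q^r/(rq^2)\geq d$. So this set contains distinct points $a_1,\dots,a_d$ of equal norm. They satisfy
\begin{equation}\label{sphere}
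a_i\cdot a_j<a_j\cdot a_j\qquad\text{for }i\neq j.
\end{equation}
Let $Z=\{1,\dots,mq\}^r$ and $Y=\{1,\dots,(m+1)q\}^r$, so that $z+a_i\in Y$ for all $z\in Z$. For each $j$, choose pairwise disjoint open intervals $I_{y,j}\subset(0,1)$, $y\in Y$, such that $I_{y,j}$ lies to the left of $I_{y',j}$ whenever $y\cdot a_j<y'\cdot a_j$. Our test boxes are
\[
B_z=I_{z+a_1,1}\times\dots\times I_{z+a_d,d},\qquad z\in Z.
\]

Let $K>P$ and consider any placement in these boxes. Choose univariate distribution functions $G_{y,i}$ with smooth densities compactly supported in $I_{y,i}$, such that
\[
G_{z+a_i,i}(t_{z,i,j})=j/K\qquad\text{for all }z,i,j.
\]
These conditions are compatible because the pair $(y,i)$ determines $z=y-a_i$. The function
\[
f(x)=\frac1{|Y|}\sum_{y\in Y}\prod_{j=1}^dG_{y,j}(x_j)
\]
belongs to $\D_d$.

Let $x\in B_z$. If $y\neq z+a_j$, then $G_{y,j}(x_j)$ is $0$ or $1$, depending only on the order of the intervals. Hence the terms with $y\notin\{z+a_1,\dots,z+a_d\}$ add up to a constant $c_z$ which does not depend on the placement. If $y=z+a_i$, then \eqref{sphere} gives $G_{y,j}(x_j)=1$ for all $j\neq i$. Therefore
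\[
f(x_{z,k})=\lambda_z(k):=c_z+\frac{k_1+\dots+k_d}{K|Y|}.
\]
It follows that these labelings satisfy the hypothesis of Theorem \ref{grid-theorem} for every $\epsilon>E_P(\D_d)$.

Some grid $z$ receives at most $P/|Z|$ marks, say $n_i$ in direction $i$. The unmarked indices in direction $i$ form at most $n_i+1$ intervals. The longest of them, $J_i$, is nonempty and satisfies
\[
|J_i|\geq\frac{K+1-n_i}{n_i+1}\geq\frac K{n_i+1}-1.
\]
Comparing the lowest and highest corners of the block $\prod_iJ_i$, and then using the Cauchy--Schwarz inequality, we get
\[
2\epsilon\geq\frac1{|Y|}\Big(\sum_{i=1}^d\frac1{n_i+1}-\frac{2d}K\Big)\geq\frac1{|Y|}\Big(\frac{d^2}{P/|Z|+d}-\frac{2d}K\Big).
\]
Letting $K\to\infty$ and $\epsilon\downarrow E_P(\D_d)$ gives \eqref{lower-bound}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{constant-theorem} and \ref{dimension-theorem}]
Take $r=3$ in \eqref{lower-bound}, let $P\to\infty$, and then let $m\to\infty$. This gives $\liminf PE_P(\D_d)\geq d^2/2$. The other three quantities in Theorem \ref{constant-theorem} are at least as large.

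For Theorem \ref{dimension-theorem}, take $m=1$ and choose $r\geq3$ with $2/(r-2)\leq\eta$. Then $dq^r\leq C_rd^{2+2/(r-2)}\leq C_rP$, so the right side of \eqref{lower-bound} is at least $c_\eta d^2/P$.
\end{proof}

For Theorem \ref{depth-theorem} we use tensor powers of a well conditioned incidence matrix, a device familiar from discrepancy theory \cite{mnt}.

\begin{proof}[Proof of Theorem \ref{depth-theorem}]
Fix $q=2^k-1\geq3$ so large that $q\geq(2\sqrt q)^\gamma$. Let $M$ be the $q\times q$ matrix with entries $M_{ab}=a\cdot b\bmod2$, indexed by the nonzero vectors $a,b\in\{0,1\}^k$. Each row has $2^{k-1}$ ones, and two distinct rows have $2^{k-2}$ ones in common. Thus $MM^T=2^{k-2}(I+\one\one^T)$, and the spectral norm of $M^{-1}$ is at most $2/\sqrt q$.

Let $x^a\in[0,1]^q$ have $a$-th coordinate $1/2$ and all other coordinates $1$. Let $\mu_b$ be the uniform probability measure on the cube whose $a$-th side is $[0,1/2]$ if $M_{ab}=1$ and $[1/2,1]$ otherwise. Then $\mu_b([0,x^a])=M_{ab}$. Taking $r$-fold products gives $N=q^r$ points and $N$ measures in dimension $qr$, whose matrix of values is $M^{\otimes r}$.

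Put $\rho=(2\sqrt q)^{-r}$. For any $s\in\{\pm1\}^N$, the vector $w=\rho(M^{\otimes r})^{-1}s$ satisfies
\[
\|w\|_1\leq\sqrt N\|w\|_2\leq\rho N(2/\sqrt q)^r=1.
\]
Combining the measures with coefficients $w$ gives a function in $\V_{qr}$ with values $\rho s$ at the $N$ points. Adding dummy variables, we obtain such a function in $\V_d$ for every $d\geq qr$.

Let $r$ be the largest integer with $(2\sqrt q)^{-r}>\epsilon$, which is positive for small $\epsilon$. Then $qr\leq q\log(1/\epsilon)$ and $N\geq\epsilon^{-\gamma}/q$. With $C=q$, an architecture as in the theorem shatters the $N$ points. The VC-dimension of a ReLU architecture with $P$ parameters and $L$ layers is $O(PL\log P)$ \cite{bhlm}, and the result follows.
\end{proof}

\section{Proof of Approximation Upper Bounds}\label{upper-section}
All of the irregularity of a function in $\V_d$ can be moved into $d$ monotone functions of one variable. We spend asymptotically one parameter on each quantile of these functions, and treat what remains by bit extraction. In this section implied constants are absolute unless they carry a subscript. The architectures depend only on the size parameters in each statement.

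The first step is a signed version of Sklar's copula decomposition \cite{sklar}.

\begin{lemma}\label{copula-lemma}
Let $f\in\V_d$ and $0<\eta\leq1$. There are increasing homeomorphisms $T_1,\dots,T_d$ of $[0,1]$ and a function $h\in\V_d$ such that
\[
f(x)=h(T_1(x_1),\dots,T_d(x_d)),\qquad|h(u)-h(u')|\leq(1+\eta)\|u-u'\|_1.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be as in \eqref{class}. For $t>0$, the distribution function of the restriction of $\nu$ to $\{y_i=t\}$ is the jump of $f$ across this hyperplane, which is zero. So this restriction vanishes, and $F_i(t)=|\nu|(\{0<y_i\leq t\})$ is continuous. Put
\[
T_i(t)=\frac{F_i(t)}{1+\eta}+\Big(1-\frac{F_i(1)}{1+\eta}\Big)t,
\]
and let $T(x)=(T_i(x_i))_{i=1}^d$. Each $T_i$ is an increasing homeomorphism of $[0,1]$. The function $h=f\circ T^{-1}$ is the distribution function of the image of $\nu$ under $T$, so it belongs to $\V_d$. Finally,
\[
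|f(x)-f(x')|\leq\sum_i|F_i(x_i)-F_i(x_i')|\leq(1+\eta)\|T(x)-T(x')\|_1.\qedhere
\]
\end{proof}

Two layers of widths $a$ and $b$ are known to store on the order of $ab$ breakpoints \cite{syz,ddfhp}. We need a version with leading constant one.

\begin{lemma}\label{quantile-lemma}
Let $T_1,\dots,T_d$ be increasing homeomorphisms of $[0,1]$, and let $n\geq1$. There is a map $g(x)=(g_i(x_i))_{i=1}^d$ from $\Omega$ to $\Omega$ with $\|T_i-g_i\|_\infty\leq1/(2n)$ for all $i$, which is the last hidden layer of a network with $O(dn)$ parameters. It is also the last hidden layer of a fully connected network with $dn+O_d(n^{2/3})$ parameters.
\end{lemma}
\begin{proof}
Consider one homeomorphism $T$. Let $b=\lceil n^{1/3}\rceil$, $a=\lceil n/b\rceil$ and $N=ab$, so that $n\leq N\leq n+b$. Put
\[
t_j=T^{-1}\Big(\frac j{N+1}\Big)\quad(1\leq j\leq N),\qquad\rho(x)=\#\{j:t_j<x\}.
\]
Choose $0=s_0<s_1<\dots<s_a=1$ with $t_{rb}<s_r<t_{rb+1}$ for $0<r<a$. Surround the points $t_1,\dots,t_N,s_1,\dots,s_{a-1}$ by small, pairwise disjoint closed intervals in $(0,1)$, which we call windows.

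For $1\leq k\leq b$, let $\chi_k$ be the continuous function which is affine on each $[s_{r-1},s_r]$, has $\chi_k(0)=-1$, and vanishes at $t_{(r-1)b+k}$ for every $r$. These conditions determine $\chi_k$ from left to right, and $\chi_k(s_r)$ has sign $(-1)^{r+1}$. Define
\[
S(x)=\sum_{k=1}^b\Big(1-\sigma\big(1-\sigma(\Lambda\chi_k(x))\big)\Big).
\]
Each summand lies in $[0,1]$. For large $\Lambda$, the $k$-th summand equals $\one[\chi_k(x)>0]$ outside the windows around the zeros of $\chi_k$. So on $[s_{r-1},s_r]$, outside the windows around the $t_j$, we have $S=\rho-(r-1)b$ for odd $r$ and $S=rb-\rho$ for even $r$.

Define continuous functions $U$ and $V$ as follows. On $[s_{r-1},s_r]$, outside the windows around its endpoints, let $V=(r-1)b$, and let $U=0$ for odd $r$ and $U=b$ for even $r$. On the windows around the $s_r$, let both be affine. Put
\[
\tilde\rho=|S-U|+V.
\]
Outside all windows, $\tilde\rho=\rho$. On the window around $s_r$, the function $S$ is constantly $0$ or $b$, while $0\leq U\leq b$. Hence $\tilde\rho$ is affine there, with value $rb$ at both ends, and again $\tilde\rho=\rho$. On the window around $t_j$ only one summand of $S$ varies, so $j-1\leq\tilde\rho\leq j$.

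The function $g=(\tilde\rho+1/2)/(N+1)$ takes values in $[0,1]$. Outside the windows around the $t_j$ we have $|T-g|\leq1/(2N+2)$. On the window around $t_j$ this bound increases by at most $|T(x)-T(t_j)|$. For small enough windows, $\|T-g\|_\infty\leq1/(2n)$.

We compute $g$ with the following seven hidden layers, all of whose entries are nonnegative.
\begin{center}
\begin{tabular}{cll}
layer&units&width\\\hline
1&$\sigma(x-s_r)$ for $0\leq r<a$&$a$\\
2&$x$ and all $\sigma(\Lambda\chi_k)$&$b+1$\\
3&$x$ and all $\sigma(1-\sigma(\Lambda\chi_k))$&$b+1$\\
4&$x$, $S$&$2$\\
5&$S$ and $\sigma(x-e)$ for the endpoints $e$ of the windows around the $s_r$&$2a-1$\\
6&$\sigma(S-U)$, $\sigma(U-S)$, $V$&$3$\\
7&$g$&$1$
\end{tabular}
\end{center}
Placing $d$ such networks side by side uses $O(dn)$ parameters. For a fully connected network, treat the coordinates one after another and carry the other $d-1$ values along. Each coordinate then costs $ab+O_d(a+b^2)=n+O_d(n^{2/3})$ parameters.
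\end{proof}

It is convenient to describe the remaining networks as \emph{programs} acting on real registers. An instruction overwrites one register by $A$ or $\sigma(A)$, where $A$ is an affine function of at most three registers. Represent each value $t$ by the two units $\sigma(t)$ and $\sigma(-t)$. A program with $I$ instructions and $w$ registers then becomes a network with $O(I)$ parameters. Using one layer of width $2w$ per instruction, it also becomes a fully connected network with $O(w^2I)$ parameters.

We use bit extraction \cite{bmm} in the following form. For $0<\tau\leq1$, the function $H_\tau(t)=\sigma(t/\tau+1)-\sigma(t/\tau)$ equals $1$ for $t\geq0$ and $0$ for $t\leq-\tau$. Suppose that $0\leq X<2^L$ and that the fractional part of $X$ is at most $1-\tau$. Then the steps
\begin{equation}\label{extraction}
\kappa_j\leftarrow H_\tau(X-2^j),\qquad X\leftarrow X-2^j\kappa_j\qquad(j=L-1,\dots,0)
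\end{equation}
produce the binary digits of $\lfloor X\rfloor$ and the fractional part of $X$ in $O(L)$ instructions.

The next lemma evaluates many orthant indicators at once, using classical residue arithmetic \cite[Section 4.3.2]{knuth}.

\begin{lemma}\label{orthant-lemma}
Let $n\geq2$, $\ell\geq1$, $y^1,\dots,y^n\in\{0,\dots,2^\ell-1\}^d$, and let $w_1,\dots,w_n$ be real numbers with $\sum_j|w_j|\leq1$. There is a program with $O(d\ell\sqrt{n\log n})$ instructions and $O(d\ell)$ registers which, given the binary digits of $k\in\{0,\dots,2^\ell-1\}^d$, computes $\sum_jw_j\one[y^j\leq k]$ with error at most $1/n$.
\end{lemma}
\begin{proof}
Let $B=\lceil\sqrt{n/\log n}\rceil$ and $A=\lceil n/B\rceil$. Arrange the data in an array $(y^{a,c},w_{a,c})$ with $A$ rows and $B$ columns, padded with zero weights. Let $p_1,\dots,p_B$ be the first primes above $4n^2$, and let $Q=p_1\cdots p_B$. Chebyshev's estimate gives $p_c\leq n^{O(1)}$, so $\log Q=O(B\log n)$. Let $e_{a,c}$ be an integer nearest to $p_cw_{a,c}/4$, and put
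\[
\Sigma=\sum_{a,c}\frac{e_{a,c}}{p_c}\,\one[y^{a,c}\leq k].
\]
Then $4\Sigma$ is within $1/(2n)$ of the desired sum, and in particular $|\Sigma|<1/2$. We will compute $\Sigma$ exactly.

Fix a row $a$. Say that a nonnegative $X\in Q^{-1}\Z$ \emph{represents} $u\in\Z^B$ if
\[
X\equiv\sum_cu_c\frac{e_{a,c}}{p_c}\pmod1.
\]
For $\alpha\in\{0,1\}^B$, the Chinese remainder theorem gives an integer $[\alpha]\in[0,Q)$ congruent to $\alpha_c$ modulo $p_c$ for every $c$. If $X$ represents $u$, then $[\alpha]X$ represents $(\alpha_cu_c)_c$. Also, the sum of two representatives represents the sum of their vectors.

Start with the constant $X\in[0,1)$ representing $(1,\dots,1)$. Suppose inductively that $X$ represents the vector with entries $u_c=\prod_{i'<i}\one[y^{a,c}_{i'}\leq k_{i'}]$. Set $X'=X$ and run through the digits $\kappa$ of $k_i$, starting from the least significant. At each digit perform
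\begin{equation}\label{update}
X'\leftarrow[\alpha^\kappa]X'+[\beta^\kappa]X.
\end{equation}
Here $\alpha^\kappa_c$ indicates that the corresponding digit of $y_i^{a,c}$ equals $\kappa$, and $\beta_c^\kappa$ indicates that it is less than $\kappa$. By induction, after $t$ digits $X'$ represents the vector with entries
\[
u_c\,\one\big[(y_i^{a,c}\bmod2^t)\leq(k_i\bmod2^t)\big].
\]
After $\ell$ digits we set $X=X'$ and pass to the next coordinate. At the end, $X$ represents $(\one[y^{a,c}\leq k])_c$.

The two possible values $X_0$ and $X_1$ of the right side of \eqref{update} are linear functions of $(X,X')$ with fixed coefficients. They always lie in $[0,M]$, where $M=(2Q)^{d\ell}$. So the update can be computed as
\[
\sigma(X_0-M\kappa)+\sigma(X_1-M(1-\kappa)),
\]
and a row costs $O(d\ell)$ instructions.

Process the rows in turn, add up the results, and add $1/2$. This gives a multiple of $1/(2Q)$ in $[0,AM+1)$ whose fractional part is $\Sigma+1/2$. We recover it by \eqref{extraction} with $\tau=1/(2Q)$, discarding the digits as we go. This takes $O(\log(AM))=O(d\ell B\log n)$ instructions. The total is $O(d\ell(A+B\log n))=O(d\ell\sqrt{n\log n})$.
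\end{proof}

Bit extraction fails near the boundaries of grid cells. Following \cite{lu}, and the versions with $O(d)$ copies in \cite{siegel-rates,nagler}, we repair this by taking a median over several grids. We let the same median remove sampling errors, so that each copy needs only a small sample.

\begin{lemma}\label{regular-lemma}
Let $h\in\V_d$ satisfy $|h(u)-h(u')|\leq2\|u-u'\|_1$, and let $0<\epsilon\leq1/2$. Then $h$ can be approximated uniformly on $\Omega$ within $3\epsilon$ by
\begin{enumerate}
\item[(i)] a network with $O(d^2\epsilon^{-1}\log^2(d/\epsilon))$ parameters;
\item[(ii)] a fully connected network with $O_d(\epsilon^{-2/3})$ parameters.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=2^{\ell-1}$ be the least power of two with $m\geq2d/\epsilon$, and let $R=4d+1$. For $u\in\Omega$ and $s=0,\dots,R-1$, define $k^s(u)\in\{0,\dots,m\}^d$ by
\[
k^s_i(u)=\lfloor mu_i+s/R\rfloor.
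\]
Then $|h(u)-h(k^s(u)/m)|\leq2d/m\leq\epsilon$. For each $i$, the fractional part of $mu_i+s/R$ exceeds $1-1/R$ for at most one $s$. Hence \eqref{extraction} with $\tau=1/R$ gives the correct digits of $k^s(u)$ for all but at most $d$ values of $s$.

Suppose that we have an integer $n\geq1/\epsilon$ and functions
\[
h_s(u)=\sum_{j=1}^nw_{s,j}\one[y^{s,j}\leq u],\qquad y^{s,j}\in\Omega,\qquad\sum_j|w_{s,j}|\leq1,
\]
such that for every $u\in\Omega$,
\begin{equation}\label{most}
|(h_s-h)(k^s(u)/m)|\leq\epsilon\quad\text{for all but at most $d$ values of $s$.}
\end{equation}
For an integer vector $k$, we have $y\leq k/m$ if and only if $\lceil my\rceil\leq k$. So Lemma \ref{orthant-lemma} computes $h_s(k^s(u)/m)$ within $\epsilon$ whenever the digits are correct. Run these programs for each $s$ in turn. At least $2d+1$ of the $4d+1$ outputs are within $3\epsilon$ of $h(u)$, and therefore so is their median.

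The median is found by sorting with $O(R^2)$ pairwise maxima and minima, each of which takes $O(1)$ instructions. The whole program has
\begin{equation}\label{size}
O(d^2\ell\sqrt{n\log n})\text{ instructions and }O(d\ell)\text{ registers},\qquad\ell=O(\log(d/\epsilon)).
\end{equation}

It remains to choose the $h_s$. Let $\nu$ be the measure representing $h$. If $\nu=0$ we take all weights zero, so assume that $\nu\neq0$.

For (i), let $n=\lceil2\epsilon^{-2}\log(128(Rm+1))\rceil$. Draw all $y^{s,j}$ independently from $|\nu|/|\nu|(\Omega)$, and put
\[
w_{s,j}=\frac{|\nu|(\Omega)}n\,\frac{d\nu}{d|\nu|}(y^{s,j}).
\]
At a fixed point, $h_s$ is an average of $n$ independent variables in $[-1,1]$ with mean $h$. By Hoeffding's inequality, its error exceeds $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}\leq(64(Rm+1))^{-1}$. These events are independent for different $s$. The tuple $(k^s(u))_s$ is determined by $\lfloor Rmu\rfloor$, which takes $(Rm+1)^d$ values. Taking a union bound over these values and over sets of $d$ indices $s$, we see that \eqref{most} fails somewhere with probability at most
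\[
(Rm+1)^d\,2^R\,(64(Rm+1))^{-d}\leq2^{-d}<1.
\]
So a good choice exists. Since $\sqrt{n\log n}=O(\epsilon^{-1}\log(d/\epsilon))$, statement (i) follows from \eqref{size}.

For (ii), apply \eqref{discrepancy} to the normalized positive and negative parts of $\nu$. This gives a single sum with $n=O_d(\epsilon^{-1}\log^d(1/\epsilon))$ terms and uniform error at most $\epsilon$, which we use for every $s$. By \eqref{size}, the fully connected network has $O_d(\ell^3\sqrt{n\log n})=O_d(\epsilon^{-2/3})$ parameters.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{constant-theorem} and \ref{dimension-theorem}]
Given $f\in\V_d$, take $h$ and $T_1,\dots,T_d$ from Lemma \ref{copula-lemma}, the map $g$ from Lemma \ref{quantile-lemma}, and an approximation $\psi$ of $h$ from Lemma \ref{regular-lemma}. Since $g$ maps $\Omega$ to $\Omega$,
\begin{equation}\label{final}
\|f-\psi\circ g\|_\infty\leq\|h\circ T-h\circ g\|_\infty+\|h-\psi\|_\infty\leq(1+\eta)\frac d{2n}+3\epsilon.
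\end{equation}

For Theorem \ref{constant-theorem}, fix $d$ and take $\eta=1/n$ and $\epsilon=n^{-5/4}$. By Lemma \ref{quantile-lemma} and Lemma \ref{regular-lemma}(ii), $\psi\circ g$ is a fully connected network with $dn+O_d(n^{5/6})$ parameters. Its error is at most $(1+o(1))d/(2n)$. A budget of $P$ parameters allows $n=(1-o(1))P/d$. Hence $\limsup PE_P^{\rm fc}(\V_d)\leq d^2/2$, and the other three quantities in the theorem are no larger.

For Theorem \ref{dimension-theorem}, take $\eta=1$ and $n=\lceil d/\epsilon\rceil$. By \eqref{final} and Lemma \ref{regular-lemma}(i), error $4\epsilon$ is achieved with at most $C_0d^2\epsilon^{-1}\log^2(d/\epsilon)$ parameters, where $C_0\geq3$ is absolute. Given $P\geq2$, put $\epsilon=C_0d^2\log^2P/P$, so that $d/\epsilon\leq P$. If $\epsilon\leq1/2$, the network has at most $P$ parameters. If $\epsilon>1/2$, the zero function has error at most $1<2\epsilon$. In both cases $E_P(\V_d)\leq4\epsilon$.
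\end{proof}

\begin{thebibliography}{99}
\bibitem{abhyankar} S. Abhyankar, \emph{On the valuations centered in a local domain}, Amer. J. Math. 78 (1956).
\bibitem{abn} C. Aistleitner, D. Bilyk, and A. Nikolov, \emph{Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling}, Monte Carlo and Quasi-Monte Carlo Methods 2016, Springer, 2018; arXiv:1703.06127.
\bibitem{ad-discrepancy} C. Aistleitner and J. Dick, \emph{Low-discrepancy point sets for non-uniform measures}, Acta Arith. 163 (2014).
\bibitem{ad-variation} C. Aistleitner and J. Dick, \emph{Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality}, Acta Arith. 167 (2015).
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019).
\bibitem{bmm} P. Bartlett, V. Maiorov, and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998).
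\bibitem{behrend} F. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA 32 (1946).
\bibitem{bmn} B. Bukh, J. Matou\v sek, and G. Nivasch, \emph{Lower bounds for weak epsilon-nets and stair-convexity}, Israel J. Math. 182 (2011).
\bibitem{ddfhp} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, \emph{Nonlinear approximation and (deep) ReLU networks}, Constr. Approx. 55 (2022).
\bibitem{kou} I. Kaplan, A. Onshuus, and A. Usvyatsov, \emph{Additivity of the dp-rank}, Trans. Amer. Math. Soc. 365 (2013).
\bibitem{knuth} D. Knuth, \emph{The Art of Computer Programming, Vol. 2}, 3rd ed., Addison-Wesley, 1997.
\bibitem{lu} J. Lu, Z. Shen, H. Yang, and S. Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal. 53 (2021).
\bibitem{mnt} J. Matou\v sek, A. Nikolov, and K. Talwar, \emph{Factorization norms and hereditary discrepancy}, Int. Math. Res. Not. (2020).
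\bibitem{nagler} T. Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693 (2026).
\bibitem{syz} Z. Shen, H. Yang, and S. Zhang, \emph{Nonlinear approximation via compositions}, Neural Networks 119 (2019).
\bibitem{siegel-rates} J. W. Siegel, \emph{Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res. 24 (2023).
\bibitem{siegel} J. W. Siegel, \emph{Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data}, arXiv:2302.00834 (2023).
\bibitem{sklar} A. Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ. Inst. Statist. Univ. Paris 8 (1959).
\bibitem{sontag} E. Sontag, \emph{Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters}, Neural Comput. 9 (1997).
\bibitem{suzuki} T. Suzuki, \emph{Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality}, ICLR, 2019.
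\bibitem{ullrich} M. Ullrich, \emph{Discrepancy and numerical integration for the worst measure}, arXiv:2611.37951 (2026).
\bibitem{vardi} G. Vardi, G. Yehudai, and O. Shamir, \emph{On the optimal memorization power of ReLU neural networks}, ICLR, 2022.
\bibitem{yang-yang} X. Yang and Y. Yang, \emph{Memorization capacity of deep ReLU neural networks characterized by width and depth}, arXiv:2603.09589 (2026).
\bibitem{yang-fan} Y. Yang and J. Fan, \emph{Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks}, arXiv:2605.31152 (2026).
\bibitem{yarotsky} D. Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, COLT, 2018.
\end{thebibliography}

\end{document}
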